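# The information needed to sustain coexistence by switching between punishment and exclusion in the public goods game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Enforcers who switch between punishment and exclusion can coexist with cooperators and defectors, but switching relies on monitoring. We ask how much information it needs. We study the replicator dynamics of the public goods game when a coordinator selects the sanction from reports of limited length. We prove that, for almost every initial state, the long-run payoff per head destroyed by peer sanctions is at most the information rate of the reports. Apart from borderline parameter values, peer sanctions can sustain coexistence at arbitrarily low rates exactly when two conditions hold. Excluders must be able to invade defectors, and the fine plus the cost of one exclusion must be less than the per capita return on one contribution. In this regime we determine, to leading order as $\eta\to0$, the least rate that keeps all three frequencies above $\eta$. For pool sanctions, provided that excluders can invade defectors, a schedule fixed in advance sustains coexistence from a set of positive area exactly when its total time of punishment is finite.

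**An agency that can either fine offenders or shut them out must decide when to do which. If a good timetable were enough, it would not need to follow the state of the population at all. We show that for peer sanctions no timetable is enough. Payoff destroyed in sanctioning drives nearby population states apart, and each unit of it has to be offset by a unit of information. Whether the required flow of information can be made arbitrarily small depends on a simple threshold, and it is mild fines that lie on the favorable side.**

## I. Introduction

Costly punishment and social exclusion are two standard remedies for free-riding. Sasaki and Uchida [2] showed that excluders can invade defectors where punishers cannot. Once enforcers pay for monitoring, however, plain cooperators displace them, and cyclic dominance can arise [1,3]. Liu, Wang, Chen, and Perc [1] introduced enforcers who punish when their group contains few defectors and exclude when it contains many. They found numerically that intermediate thresholds give stable coexistence. Their motivating example is an environmental agency that chooses between fines and suspensions.

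Such a rule combines two sanctions, and it also uses information. The combination alone might be what matters, since mixing two losing behaviors can help cooperation in other models [4]. If the information matters, one would like to know how much is needed. Work on the design of incentives has mainly addressed their effect and their monetary cost [5,6]. Other studies consider what players know about their environment [7,8], or how accurately an authority identifies cooperators [9]. We have not found a treatment of the information rate that enforcement requires.

Control theory offers a suitable measure, known as feedback or invariance entropy [10–12]. There are general lower bounds from volume growth and upper bounds from periodic orbits. Exact values are known, for example, near equilibria [10] and on uniformly hyperbolic control sets [13]. These results do not give the value for coexistence, because the population may wander through almost the whole simplex.

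In this paper, a coordinator switches between the punishment and exclusion games of Ref. [1] on the basis of limited reports. We show that the payoff destroyed by peer sanctions equals the rate at which the dynamics expand area. We then locate the threshold at which a positive information rate becomes unavoidable. Below the threshold we obtain asymptotically matching upper and lower bounds.

## II. Model and Method

### A. Public goods game

Groups of $N\ge2$ players are drawn from an infinite well-mixed population. Cooperators ($C$) and enforcers ($I$) contribute $c>0$, and defectors ($D$) contribute nothing. Their frequencies are $x$, $z$, and $y$, respectively. Contributions are multiplied by $r\in(1,N)$ and shared. We write

$$n=N-1,\qquad \alpha=\frac{rc}{N},\qquad \rho=rc-c,\qquad \sigma=c-\alpha,$$

so that $\rho+\sigma=n\alpha$.

### B. Switching between punishment and exclusion

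We use the payoffs of Ref. [1], with all costs and fines positive. Every enforcer pays a fixed cost $\tau$. Under peer punishment, an enforcer fines each defector in the group $\beta$ at a cost $\gamma$. The expected payoffs are

$$P_C=n\alpha(1-y)-\sigma,\qquad P_D=n\alpha(1-y)-n\beta z,\qquad P_I=P_C-n\gamma y-\tau. \tag{1}$$

Under peer exclusion, an enforcer excludes each defector from the benefit at a cost $c_E$, and

$$P_C=\rho-n\alpha y(1-z)^{n-1},\qquad P_D=n\alpha x(1-z)^{n-1},\qquad P_I=\rho-nc_Ey-\tau. \tag{2}$$

A *schedule* is a measurable function $u:[0,\infty)\to[0,1]$. At time $t$ a group uses exclusion with probability $u(t)$, independently of its composition, and uses punishment otherwise. Payoffs are the corresponding mixtures of (1) and (2). The average payoff is

$$\bar P=\rho(1-y)-\tau z-S,\qquad S=n\,[\,uc_E+(1-u)(\beta+\gamma)\,]\,yz. \tag{3}$$

We call $S$ the *sanction loss*. It is the payoff per head destroyed by fines and by the acts of punishing and excluding.

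### C. Replicator dynamics

The frequencies obey $\dot x=x(P_C-\bar P)$, and likewise for $y$ and $z$. As in Refs. [1,15], we describe the non-enforcers by their internal composition. Put

$$w=\frac{y}{1-z},\qquad a=\ln\frac yx=\ln\frac{w}{1-w},\qquad b=\ln\frac{z}{1-z}.$$

The interior of the simplex becomes the $(a,b)$-plane, and (1)–(3) give

$$\dot a=A_u(z),\qquad \dot b=wH_u(z)-\tau. \tag{4}$$

Here $A_u=uA_1+(1-u)A_0$ and $H_u=uH_1+(1-u)H_0$, with

$$\begin{aligned}
A_0&=\sigma-n\beta z, & H_0&=-\sigma-n\gamma+n(\beta+\gamma)z,\\
A_1&=n\alpha(1-z)^n-\rho, & H_1&=\rho-nc_E+nc_Ez.
\end{aligned}$$

Note that $S=yzH_u'$, where $H_u'$ is the slope of $H_u$. We also record that

$$\frac{d}{dt}\ln z=yH_u(z)-\tau(1-z)=yH_u(0)-\tau(1-z)+S, \tag{5}$$

$$\frac{d}{dt}\ln x=\tau z-\sigma y+\tilde S,\qquad S\le\tilde S\le\kappa S,\qquad \kappa=1+\frac{(n-1)\alpha}{c_E}, \tag{6}$$

$$\dot a\le\sigma-\mu z,\qquad \mu=n\min\{\alpha,\beta\}. \tag{7}$$

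In (6), $\tilde S=S+un\alpha y[1-(1-z)^{n-1}]$, and the upper bound is Bernoulli's inequality. For (7) we use $(1-z)^n\le1-z$.

### D. Information rate

A monitor observes the population and sends reports to a coordinator, who sets $u$ from the reports received so far. The dynamics are deterministic, so the resulting schedule is a function of the initial state.

We therefore define a *scheme* on a set $K$ of interior states as any assignment of a schedule to each initial state in $K$. Let $M(t)$ be the number of distinct restrictions of these schedules to $[0,t)$, assumed finite. The coordinator needs at least $\log_2M(t)$ bits by time $t$. The *rate* of the scheme, in nats per unit time, is

$$\limsup_{t\to\infty}\frac{\ln M(t)}{t}.$$

A scheme with $M\equiv1$ is called *blind*.

Let $Q_\eta=\{x,y,z\ge\eta\}$. We write $R(K,\eta)$ for the infimum of the rates of schemes that keep every trajectory from $K$ in $Q_\eta$ forever, with $\inf\emptyset=\infty$. This is a version of invariance entropy [11]. Finally, $R(\eta)$ is the infimum of $R(K,\eta)$ over all sets $K$ of positive area.

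The next section describes the results. The formal statements and proofs are in Appendices A–D.

## III. Results

### A. Information needed for peer-based switching

For every scheme and almost every initial state,

$$\limsup_{t\to\infty}\frac1t\int_0^tS\,dt'\ \le\ \text{rate of the scheme} \tag{8}$$

(Theorem 1). Under a blind schedule, almost every trajectory therefore spends only $O(\ln t)$ of the first $t$ time units outside any given neighborhood of the three vertices (Corollary 1). Combining the two sanctions is not enough for coexistence. It is also not enough to apply the threshold rule of Ref. [1] in a sufficiently small fraction of the groups (Remark 1).

The required rate depends on

$$g=\rho-\tau-nc_E,\qquad k=n\beta-\sigma-\tau,\qquad g-k=n(\alpha-\beta-c_E).$$

Here $g$ is the growth rate of rare excluders among defectors, and $k$ is the decay rate of rare defectors among punishers. There are three regimes.

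*Costly exclusion: $g<0$.* Below an explicit positive rate, almost every trajectory converges to full defection (Theorem 2).

*Harsh fines: $g\ge0$ and $\beta+c_E>rc/N$.* Put $h=\rho-nc_E$. Then, for every $\eta$,

$$R(\eta)\ge R_0=\frac{\sigma\tau(\mu-\sigma-h)}{\mu(\sigma+\kappa h)}>0. \tag{9}$$

At rates below $R_0$, the smallest frequency tends to zero exponentially fast for almost every initial state (Theorem 3).

*Mild fines: $g>0$ and $\beta+c_E<rc/N$.* Put $m=\min\{\sigma,\tau\}$ and

$$\lambda=\frac{\rho-\tau}{g},\qquad X_*=\frac{m}{\max\{m,k\}},\qquad V_*=\min\{m,g\},\qquad \Theta=\frac{(\sigma+\tau)X_*+V_*}{\sigma\tau}. \tag{10}$$

Our main result (Theorem 4) is

$$R(\eta)\sim\frac{\ln\lambda}{\Theta\,\ln(1/\eta)}\qquad(\eta\to0). \tag{11}$$

The schemes that approach this rate lead the population around the cycle $C\to D\to I\to C$. One circuit lasts about $\Theta\ln(1/\eta)$ and costs about $\log_2\lambda$ bits. The number $\lambda$ is the ratio used in Ref. [1] to show that the boundary cycle attracts under pure exclusion.

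The threshold has a simple interpretation. Near the boundary, a circuit under pure exclusion multiplies the logarithms of the small frequencies by $\lambda>1$. Punishing while enforcers dominate lowers this factor toward $\max\{k,0\}/g$. If $k<g$, the coordinator can thus stop the drift to the boundary while defectors are rare and sanctions cost almost nothing. If $k>g$, corrections must be made while defectors and enforcers are both common, and by (8) such corrections need information.

As an example, take the parameters of Ref. [1]: $N=5$, $r=3$, $c=1$, $\tau=0.1$, and $\beta=\gamma=c_E=0.4$. The fines are harsh, and $R_0=1/130$. Holding the population near an equilibrium gives an upper bound (Theorem 5), and we obtain

$$0.0076<R(\eta)<0.0145\qquad\text{for all }\eta\le0.04. \tag{12}$$

If the fine is lowered to $\beta=0.1$, then instead $R(\eta)\sim\ln(19/3)/[15\ln(1/\eta)]$, which tends to zero.

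### B. Information needed for pool-based switching

Pool enforcers pay a flat cost, $G$ for punishment or $\delta$ for exclusion, in addition to $\tau$. The fine per enforcer is $B$ [1]. Flat costs do not expand area, so (8) holds with $S$ replaced by the fines levied.

Suppose that $\delta+\tau<\rho$. Pure pool exclusion then has closed orbits [1] and needs no information. We show that under a blind schedule all interior trajectories stay away from the boundary if the total time of punishment is finite. If it is infinite, almost none do (Theorem 6).

## IV. Discussion

Ref. [1] represents monitoring by the cost $\tau$. Our results show that the information it provides is itself necessary for peer switching to sustain coexistence. The bound (8) is asymptotically attained in two different situations: near a focus, and along the boundary cycle when fines are mild.

The volume and covering arguments are adapted from data-rate theory [10–12], and Theorem 5 is an instance of the local data-rate principle of Nair et al. [10]. The use of logarithmic coordinates to measure volume, and of log-linear functions to study boundary cycles, is classical [14]. The new points are the link between information and sanction loss, the threshold $\beta+c_E=rc/N$, and the global formula (11).

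One consequence disagrees with Ref. [1], whose Appendix B.4 reports a stable interior limit cycle under pure peer exclusion. The divergence of (4) is positive, so Bendixson's criterion excludes interior periodic orbits for every constant $u$. The reported oscillations are compatible with an approach to the attracting boundary cycle.

Several limitations remain. We have not settled the borderline cases $g>0$, $\beta+c_E=\alpha$ and $g=0$, $\beta+c_E\le\alpha$. Outside the mild regime we give bounds on $R(\eta)$ rather than its value. The monitor may observe the exact state, and only its reports are limited. Our lower bounds thus cover monitors who see less, while our upper bounds need not. Mutation and finite-population noise are not included.

## Appendix A

### A.1 Sanction loss and information

**Theorem 1.** *For every scheme and almost every initial state in its domain,*

$$\int_0^jS\,dt\le\ln M(j)+4\ln j$$

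*for all sufficiently large integers $j$. In particular, (8) holds.*

*Proof.* The divergence of (4) in the $(a,b)$-plane is

$$wz(1-z)H_u'=yzH_u'=S.$$

Fix a disc $\mathcal B$ in this plane and a single schedule. By Liouville's formula, the time-$j$ map is a diffeomorphism with Jacobian $\exp\int_0^jS\,dt$. The velocities in (4) are bounded, so the image of $\mathcal B$ has area at most $C_0j^2$, with $C_0$ independent of the schedule. Hence

$$\iint_{\mathcal B}\exp\Big(\int_0^jS\,dt\Big)\,da\,db\le C_0j^2.$$

By Markov's inequality, the points of $\mathcal B$ at which the integrand exceeds $M(j)j^4$ have area at most $C_0/(M(j)j^2)$.

The scheme uses $M(j)$ schedules up to time $j$. The initial states in $\mathcal B$ that violate the claim at time $j$ therefore lie in a set of area at most $C_0/j^2$. We apply the Borel–Cantelli lemma and exhaust the plane by discs. Since $S$ is bounded, (8) follows. ∎

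### A.2 Blind schedules

**Corollary 1.** *For every schedule and almost every initial state, $\int_0^t(xy+yz+zx)\,dt'=O(\ln t)$.*

*Proof.* Theorem 1 with $M\equiv1$ gives $\int S=O(\ln t)$, and hence $\int yz=O(\ln t)$. Multiplying (5) by $z$ and integrating gives $\tau\int xz\le1+O(\int yz)$. Multiplying (6) by $x$ and integrating gives $\sigma\int xy\le1+\tau\int xz+\kappa\int S$. ∎

**Remark 1.** Let a fraction $\phi$ of the groups follow a peer threshold rule of Ref. [1], and let the rest follow a blind schedule. For sufficiently small $\phi$, no set of positive area remains in any $Q_\eta$.

To see this, note that under the threshold rule $\dot a$ and $\dot b$ are polynomials in $(w,z)$. The divergence is

$$w(1-w)\,\partial_w\dot a+z(1-z)\,\partial_z\dot b.$$

Now $\dot a$ is constant on each of the lines $z=0$ and $z=1$, and $\dot b=-\tau$ on $w=0$. The divergence is therefore divisible by $wz(1-z)=yz$, so it is at least $-C_1yz$ for some $C_1$. The divergence of the mixture is at least

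$$[(1-\phi)\,n\min\{c_E,\beta+\gamma\}-\phi C_1]\,yz.$$

When the bracket is positive, the area of a set that remains in $Q_\eta$ grows exponentially. But $Q_\eta$ has finite area in the $(a,b)$-plane.

## Appendix B

### B.1 Costly exclusion

**Theorem 2.** *Let $g<0$, and put*

$$z_0=\min\Big\{\frac{-g}{nc_E},\ \frac{\sigma+\tau+n\gamma}{n(\beta+\gamma)}\Big\},\qquad R_1=\frac{\tau c_Ez_0}{\alpha}.$$

*Under a scheme of rate less than $R_1$, almost every trajectory converges to $D$. In particular, $R(\eta)\ge R_1$.*

*Proof.* Both $H_0$ and $H_1$ are increasing, and both are less than $\tau$ for $z<z_0$. If $z<z_0$ at some time, then by (4) $\dot b$ stays below a negative constant from then on. Thus $z\to0$, $\dot a\to\sigma$, and $y\to1$.

A trajectory that does not converge to $D$ therefore has $z\ge z_0$ at all times. Along it,

$$\frac{d}{dt}\ln\frac xz=P_C-P_I\ge\tau-un\alpha y\ge\tau-\frac{\alpha S}{c_Ez_0}.$$

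Since $\ln(x/z)$ is bounded above, the lower time average of $S$ is at least $R_1$. By Theorem 1, this occurs only for a null set of initial states. ∎

### B.2 Harsh fines

**Theorem 3.** *Let $g\ge0$ and $\beta+c_E>\alpha$, and define $R_0$ by (9). Under a scheme of rate less than $R_0$, $\min\{x,y,z\}$ tends to zero exponentially fast for almost every initial state. In particular, $R(\eta)\ge R_0>0$.*

*Proof.* We have $h=g+\tau>0$ and $\sigma+h=n(\alpha-c_E)<\mu$, so $R_0>0$. Put

$$W=\frac{\tau(\sigma+h)}{\mu}\ln\frac yx+\sigma\ln z+h\ln x.$$

We insert (5)–(7) and use $H_u(0)\le h$. The terms linear in $y$ and $z$ cancel, leaving

$$\dot W\le\sigma\tau\Big(\frac{\sigma+h}{\mu}-1\Big)+(\sigma+\kappa h)S=(\sigma+\kappa h)(S-R_0).$$

By Theorem 1, $\limsup W/t<0$ for almost every initial state. The claim follows because $W$ is at least a fixed positive multiple of $\ln\min\{x,y,z\}$. ∎

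## Appendix C

**Theorem 4.** *Let $g>0$ and $\beta+c_E<\alpha$, and define $\lambda$ and $\Theta$ by (10). For every compact set $K$ of interior states with positive area,*

$$\lim_{\eta\to0}R(\eta)\ln\frac1\eta=\lim_{\eta\to0}R(K,\eta)\ln\frac1\eta=\frac{\ln\lambda}{\Theta}.$$

*The same holds if schedules may take only the values $0$ and $1$.*

The proof occupies Sections C.1–C.3. We write $L=\ln(1/\eta)$. Since $R(\eta)\le R(K,\eta)$, it suffices to bound the former from below and the latter from above.

### C.1 The lower bound

Consider any schedule and any trajectory that remains in $Q_\eta$. Fix $\ell\in(0,\ln\lambda)$. In this section, implied constants depend only on $\ell$ and the parameters of the game.

*Step 1: a rise of the enforcers has a minimal cost.* By (5) and $y\le1-z$, we have $\dot z\le yz(H_u(z)-\tau)$. Also $H_u(0)-\tau\le ug$ and $H_u'\ge unc_E$, so

$$H_u(z)-\tau\le H_u'\Big(\frac{g}{nc_E}+z\Big).$$

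It follows that

$$\frac{d}{dt}\ln(g+nc_Ez)\le S.$$

Since $(g+nc_E)/g=\lambda$, there is $z_1\in(0,1/2)$ such that a rise from $z\le z_1$ to $z\ge1-z_1$ requires $\int S>\ell$.

*Step 2: blocks of equal cost.* On $Q_\eta$ the loss $S$ is bounded away from zero. We may thus divide time into consecutive blocks, on each of which $\int S=\ell$. On a block, $\int yz=O(1)$. Split the block into $J_1$ and $J_2$ at the first time when $z\le z_1$. Either part may be empty.

On $J_1$ we have $z\ge z_1$, so $\int_{J_1}y=O(1)$. Equation (5) then gives $\int_{J_1}(1-z)=O(1)$, and in particular $\int_{J_1}x=O(1)$. Since $-L\le\ln x\le0$, Eq. (6) gives $\tau\int_{J_1}z\le L+O(1)$.

On $J_2$ we have $z<1-z_1$ by Step 1. From

$$\frac{d}{dt}\ln(1-z)=\tau z-\frac{yzH_u(z)}{1-z}$$

we obtain $\int_{J_2}z=O(1)$. Since $\dot a=\sigma+O(z)$, we have $a=a_0+\sigma t+O(1)$, where $t$ is measured from the start of $J_2$ and $a_0\ge-L$.

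Let $t_1$ be the length of the part of $J_2$ on which $a_0+\sigma t<0$. Then $t_1\le L/\sigma$. On this part $\int w\le\int e^a=O(1)$, so $b$ falls by $\tau t_1+O(1)$. As $b$ starts below $0$ and stays above $-L$, we also have $t_1\le L/\tau+O(1)$. On the rest of $J_2$, $\int x\le\int e^{-a}=O(1)$.

Every block therefore satisfies

$$\tau\int z\le L+O(1),\qquad \sigma\tau\int x\le mL+O(1). \tag{C.1}$$

*Step 3: time averages.* Choose times tending to infinity along which the time averages of $x,y,z,S$ converge, to $\bar x,\bar y,\bar z,\bar S$. Put

$$X=\tau\bar z,\qquad V=\sigma\tau\bar x,\qquad \nu=L\bar S/\ell.$$

There are $\bar S/\ell$ blocks per unit time, so (C.1) gives

$$X\le\nu+O(\bar S),\qquad V\le m\nu+O(\bar S).$$

The logarithms of the frequencies are bounded, so their derivatives average to zero. Equations (6), (5), and (7) give, in this order,

$$\sigma\bar y=\tau\bar z+O(\bar S),\qquad \tau\bar x\le g\bar y+\bar S,\qquad (k+\sigma+\tau)\bar z\le\sigma.$$

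The last inequality uses $\mu=n\beta$. Together with $\bar x+\bar y+\bar z=1$, these relations yield

$$kX-O(\bar S)\le V\le gX+O(\bar S).$$

Hence $X\le X_*\nu+O(\bar S)$ and $V\le V_*\nu+O(\bar S)$, and

$$1=\frac{V}{\sigma\tau}+\frac X\sigma+\frac X\tau+O(\bar S)\le\Big(\frac{\Theta L}{\ell}+O(1)\Big)\bar S.$$

Theorem 1 now gives $\liminf_{\eta\to0}LR(\eta)\ge\ell/\Theta$. We let $\ell\uparrow\ln\lambda$.

### C.2 Two lemmas

The first lemma is the usual covering argument of data-rate theory.

**Lemma 1.** *Consider $\xi^+=F\xi+\Gamma v$ with $\xi,v\in\mathbb R^2$. Suppose that $\Gamma$ is invertible and both eigenvalues of $F$ have modulus at least $1$. For every $\varepsilon>0$ there are an integer $j$ and at most $(e^\varepsilon|\det F|)^j$ words $(v_1,\dots,v_j)$ such that each point of the closed unit disc is sent by one of them into the disc of radius $1/2$.*

*Proof.* The image of the unit disc under $F^j$ is an ellipse. It meets $O(1+\|F^j\|+|\det F|^j)$ cells of a square grid of mesh $1/2$. The spectral radius of $F$ is at most $|\det F|$, so for large $j$ this number obeys the stated bound. For a cell with center $\xi_0$, take the word $(0,\dots,0,-\Gamma^{-1}\xi_0)$. ∎

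Next we introduce the slow time $s=t/L$ and the *depths*

$$d=(d_C,d_D,d_I)=-\frac1L(\ln x,\ln y,\ln z).$$

The set $Q_\eta$ consists of the states whose depths are all at most $1$. By (4)–(6), the velocity of $d$ in slow time at the three vertices is

$$C:\ (0,-\sigma,\tau),\qquad D:\ (\sigma,\,0,\,\tau-H_u(0)),\qquad I:\ (-\tau,\,H_u(1)-\tau,\,0). \tag{C.2}$$

Fix a piecewise constant schedule on a bounded interval of slow time. A continuous path $d(s)$ is called *regular* if it consists of finitely many stays separated by passages, as follows.

- During a stay, the depth of one strategy is zero, the other two are positive, and the velocity is the corresponding one in (C.2).
- At a passage, exactly two depths vanish and the stay changes from $C$ to $D$, from $D$ to $I$, or from $I$ to $C$. Moreover, $u=1$ near that time.

**Lemma 2.** *If the initial depths of true trajectories converge to the start of a regular path as $L\to\infty$, then their depths converge uniformly to that path.*

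*Proof.* While two depths exceed $\varepsilon$, two frequencies are at most $e^{-\varepsilon L}$. The true velocity then differs from (C.2) by $o(1)$.

Near a passage the third strategy is exponentially rare. In the three cases, (1) and (2) give

$$P_D-P_C=\sigma+o(1),\qquad P_I-P_D\ge g-o(1),\qquad P_C-P_I=\tau+o(1).$$

The difference of the two small depths therefore crosses $[-\varepsilon,\varepsilon]$ in the required direction in slow time $O(\varepsilon)$. Velocities are bounded, so each of the finitely many passages adds an error $O(\varepsilon)$. We let $L\to\infty$ and then $\varepsilon\to0$. ∎

### C.3 The upper bound

*Step 1: a periodic regular path.* Choose $X$ and $V$ with

$$0<X<1,\qquad 0<V<m,\qquad kX<V<gX.$$

This convex region is nonempty because $g>\max\{k,0\}$. The point $(X_*,V_*)$ satisfies the corresponding weak inequalities, so it lies in the closure. We can therefore make

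$$\Theta'=\frac X\sigma+\frac X\tau+\frac{V}{\sigma\tau}$$

arbitrarily close to $\Theta$.

We construct a path of period $\Theta'$ with passages at $(0,0,V/\sigma)$, $(X,0,0)$, and $(0,V/\tau,0)$. Its stays at $D$, $I$, and $C$ last $X/\sigma$, $X/\tau$, and $V/(\sigma\tau)$. By (C.2), we only need $d_I$ to fall at mean speed $V/X$ during the stay at $D$, and $d_D$ to rise at mean speed $V/X$ during the stay at $I$. As $u$ ranges over $(0,1)$, the first speed takes every value in $(0,g)$ and the second every value in $(k,\rho-\tau)$. Both intervals contain $V/X$.

Set $u=u_D$ on a closed interval inside the stay at $D$, set $u=u_I$ on a closed interval inside the stay at $I$, and set $u=1$ elsewhere. If the intervals nearly fill their stays, then $u_D,u_I\in(0,1)$ can be chosen to give the required means with positive speeds throughout. The path is regular, and its depths are at most $\max\{X,V/m\}<1$.

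*Step 2: the period map.* Take the time origin in the middle of the stay at $C$. Describe nearby states by $\theta=d_D/\sigma$, the time until the next passage, and $Z=d_I+\tau\theta$, the value of $d_I$ at that passage.

Keep the two intervals fixed and vary $u_D$ and $u_I$. Relative to $u\equiv1$, punishment in the first interval raises $d_I$ by an amount $p$, and punishment in the second lowers $d_D$ by an amount $q$. These amounts are nonconstant affine functions of $u_D$ and $u_I$.

For small changes of $(\theta,Z,p,q)$ the path remains regular, and its stays last

$$s_D=\frac{Z+p}{g},\qquad s_I=\frac{\sigma s_D}{\tau},\qquad s_C=\frac{(\rho-\tau)s_I-q}{\sigma}.$$

At time $\Theta'$ its coordinates are

$$\theta^+=\theta+s_D+s_I+s_C-\Theta',\qquad Z^+=\tau s_C.$$

In deviations from the periodic path, this map has the form $\xi^+=F\xi+\Gamma v$. The matrix $F$ is triangular, with eigenvalues $1$ and $\lambda$. The matrix $\Gamma$ is invertible, because both $(p,q)\mapsto(s_D,s_C)$ and $(s_D,s_C)\mapsto(\theta^+,Z^+)$ are invertible.

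*Step 3: the scheme.* Apply Lemma 1. By linearity we may shrink the disc and the words by a common factor, until all the resulting paths are regular, use $u\in[0,1]$, and have depths below $1$. Let $K_L$ be the set of true states for which $L^{-1}(\ln(x/y),\ln(x/z))$, read as $(d_D,d_I)$, corresponds to a point of this disc.

By Lemma 2 and compactness, the following holds for all large $L$. Every state in $K_L$ is returned by one of the words to the interior of $K_L$ after time $j\Theta'L$, and it stays in the interior of $Q_\eta$ meanwhile. The monitor reports the appropriate word once every $j\Theta'L$ time units. The resulting scheme has rate at most

$$\frac{\ln\lambda+\varepsilon}{\Theta'L}.$$

*Step 4: starting from $K$.* Begin with $u=0$. Then $\frac{d}{dt}\ln(z/x)\le-\tau$, so $z=O(e^{-\tau t})$ uniformly on $K$. Consequently $a=\sigma t+O(1)$ and $x=O(e^{-\sigma t})$. By (5) and (6), the depths at slow time $s$ are

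$$s\,(\sigma,\ 0,\ \sigma+n\gamma+\tau)+O(1/L).$$

In the $(d_C,d_I)$-quadrant, the stay of the periodic path at $D$ is a decreasing graph from $(0,V/\sigma)$ to $(X,0)$. Stop the initial punishment at a small $s>0$, while the point is still below this graph. Then use the value $u\in(0,1)$ with $H_u(0)=\tau$. In the limit this holds $d_I$ fixed while $d_C$ grows, until the graph is reached. From there follow the periodic schedule to its time origin.

By Lemma 2, for large $L$ this single schedule brings all of $K$ into the interior of $K_L$ without leaving the interior of $Q_\eta$. It does not affect the rate. Letting $\varepsilon\to0$ and $\Theta'\to\Theta$ gives $\limsup_{\eta\to0}LR(K,\eta)\le\ln\lambda/\Theta$.

Finally, for fixed $\eta$ we have used finitely many pieces of schedule. Each must satisfy open conditions on a compact set of states. The system is affine in $u$, so by averaging each piece can be replaced by a sufficiently fast alternation between $0$ and $1$. This completes the proof of Theorem 4. ∎

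### C.4 Holding the population near an equilibrium

**Theorem 5.** *Let $E$ be an interior equilibrium for a constant $u_*\in(0,1)$, with nonreal eigenvalues and sanction loss $S_E$. The infimum of the rates that keep some set of positive area inside a neighborhood $U$ of $E$ is at most $S_E$. It tends to $S_E$ as $U$ shrinks to $E$.*

*Proof.* Let $f_u$ be the field (4), let $J$ be its Jacobian at $(E,u_*)$, and put $\omega=f_1(E)-f_0(E)$. Under punishment $P_I<P_C$, so $f_0(E)\ne0$ and hence $\omega\ne0$.

Use the values $u_*+v_1$ and $u_*+v_2$ on two successive intervals of length $t_0$. The linear part of the resulting map has $F=e^{2t_0J}$, and the columns of $\Gamma$ are $e^{t_0J}\omega_0$ and $\omega_0$, where $\omega_0=\int_0^{t_0}e^{tJ}\omega\,dt$. For small $t_0$, we have $\omega_0\neq0$ and $e^{t_0J}$ has no real eigenvector. Thus $\Gamma$ is invertible.

Since $\operatorname{tr}J=S_E$, both eigenvalues of $F$ have modulus $e^{t_0S_E}>1$. Apply Lemma 1 on a disc so small that the trajectories stay in $U$ and the nonlinear error after $j$ steps is less than half its radius. Iteration gives rates arbitrarily close to $S_E$.

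Conversely, along a trajectory that stays in a small $U$, the field averages to zero. Since $\omega\ne0$, the long-run averages of $u$ are close to $u_*$, and those of $S$ are close to $S_E$. Theorem 1 gives the lower bound. ∎

For the parameters in (12), the equilibrium at $u=1$ has $z=1-(5/6)^{1/4}\approx0.04456$ and $y=\tau(1-z)/H_1(z)\approx0.20273$. There $S_E\approx0.014453$ and $\det J\approx0.0281$, so it is a focus. It persists for $u_*$ slightly below $1$, and Theorem 5 gives the upper bound in (12).

## Appendix D

For pool sanctions, the payoffs of Ref. [1] are obtained from (1) and (2) by setting $\beta=B$ and $\gamma=c_E=0$, and replacing $\tau$ by $\tau+u\delta+(1-u)G$. Equation (4) holds with the same substitutions.

**Theorem 6.** *For pool-based switching, Theorem 1 holds with $S=(1-u)nByz$. Suppose further that $\delta+\tau<\rho$, and fix a schedule. If $\int_0^\infty(1-u)\,dt$ is finite, every interior trajectory stays bounded away from the boundary. If it is infinite, almost no trajectory does.*

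*Proof.* The divergence is $(1-u)nByz$ and the velocities are bounded, so the proof of Theorem 1 applies.

For $u=1$, the function

$$\mathcal H(a,b)=\int_0^a(\rho w-\delta-\tau)\,da'-\int_0^bA_1(z)\,db'$$

is conserved. This is the Hamiltonian structure found in Ref. [1]. The gradient of $\mathcal H$ is bounded, and $\mathcal H\to\infty$ at infinity because $0<\delta+\tau<\rho$ and $A_1(0)>0>A_1(1)$. For a general schedule, $|\dot{\mathcal H}|=O(1-u)$. Hence $(a,b)$ stays bounded when $\int_0^\infty(1-u)\,dt$ is finite.

Now suppose that this integral is infinite. Consider the closed set of initial states that remain in $Q_\eta$. By time $t$ its area has been multiplied by at least $\exp\big(nB\eta^2\int_0^t(1-u)\,dt'\big)$. Since $Q_\eta$ has finite area, the set is null. We take the union over $\eta=1/j$. ∎
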